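# Optimal Regret for Clustering-Based Dueling Bandits with Adaptive Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based evolutionary multi-objective optimization (PBEMO) learns what a decision-maker (DM) wants from noisy pairwise comparisons. To limit the number of queries, Huang, Wang and Li cluster $N$ solutions into $K$ subsets and prove $\mathcal O(K^2\log T)$ regret under a tight clustering assumption. Stronger dueling bandits algorithms can be run on the subsets, but they remain subject to the lower bound for the averaged preference matrix. This paper goes below that bound by choosing the representatives of the subsets adaptively. Under a weaker assumption that allows ties, our algorithm has regret $\mathcal O(\sum_j\Gamma_j^{-2}\log T)$ for every budget $T$. There is one term per suboptimal subset, no additive remainder and no dependence on $N$. The effective margin $\Gamma_j$ is at least a constant times the average margin and can be arbitrarily larger. The same algorithm attains the optimal coefficient of $\log T$ on every instance. We also prove finite-time lower bounds, and we determine the optimal regret for finding the exact solution of interest, which the earlier analysis left open.

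## 1 Introduction

A multi-objective optimization problem usually has many incomparable trade-off solutions, and only the DM can say which of them is of interest. PBEMO therefore alternates between evolving a population and consulting the DM. When the DM answers pairwise comparisons, the consultation is a dueling bandits problem [2].

Populations are large, so Huang, Wang and Li [1] partition the $N$ solutions into $K$ subsets. They select two subsets by double Thompson sampling [3] and show the DM a uniformly random member of each. Assuming tight clustering and no ties, their main theorem states that, for $\epsilon\in(0,1]$ and $\alpha>0.5$,

$$
R_T\le\sum_{i\ne j,\ \underline p_{i,j}<0.5}\left(\frac{(1+\epsilon)\log T}{D_{\rm KL}(\underline p_{i,j}\Vert0.5)}+\frac{4\alpha\log T}{(\underline p_{i,j}-0.5)^2}\right)+\mathcal O\!\left(\frac{K^2}{\epsilon^2}\right).\tag{1}
$$

Here $\underline p_{i,j}$ is the winning probability of a pessimistically chosen pair from subsets $i$ and $j$. Three issues remain.

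- **Number of terms.** Tight clustering makes the optimal subset a Condorcet winner. Known algorithms [4, 5, 6] therefore already reduce $K^2\log T$ to $K\log T$ when run on the averaged preference matrix. We take this stronger guarantee as the baseline.
- **Size of the gaps.** Averaging hides decisive pairs. If a fraction $q$ of the pairs between two subsets is decisive and the rest are tied, the baseline pays $q^{-2}\log T$. Examining all pairs brings back the dependence on $N$.
- **The exact solution.** As its authors point out, (1) concerns the optimal subset and does not locate the best solution inside it.

We propose clustering-based witness elimination (`C-WE`), which has three features.

- Its finite-time regret is linear in $K$, independent of $N$, and governed by the upper tail of the pairwise margins (Theorem 3.2). In the situation above it pays $\log T+q^{-1}\log^2(e/q)$ per subset.
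- Its coefficient of $\log T$ is optimal on every instance. A variant has the same property for the exact solution of interest (Theorems 3.2, 3.4 and 3.5).
- Its finite-time bound is nearly optimal for every distribution of margins in $[0,1/2]$, and the summability condition in that bound is necessary (Theorems 3.6 and 3.7).

Appendix A reviews earlier work and the ideas we borrow. Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Preference Learning over a Clustered Population

A population $\mathcal S$ of $N$ solutions is partitioned into known nonempty subsets $\mathcal S^1,\dots,\mathcal S^K$, where $K\ge2$. The budget $T\ge3$ is given, and we write $L=\log T$.

In round $t$ the learner chooses a pair $a_t=(x,y)\in\mathcal S\times\mathcal S$. It observes $Z_t=+1$ if $x$ is preferred and $Z_t=-1$ otherwise. Given the pair, the outcome is independent of the past. Its mean is the *margin* $\mu(x,y)=-\mu(y,x)$, so $x$ wins with probability $(1+\mu(x,y))/2$.

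We call $\mathcal S^i\times\mathcal S^j$ *block* $(i,j)$. Let $\nu_{i,j}$ be the uniform distribution on it and $\bar\mu_{i,j}$ its average margin. We also put

$$
\mathcal P_j=(\mathcal S\setminus\mathcal S^j)\times\mathcal S^j,\qquad \nu_j=\frac1{K-1}\sum_{i\ne j}\nu_{i,j}.
$$

**Definition 2.1 ([1]).** The Copeland score of subset $i$ is $\zeta_i=|\{j\ne i:\bar\mu_{i,j}>0\}|/(K-1)$. A pair $a$ in block $(i,j)$ costs $c(a)=\max_k\zeta_k-(\zeta_i+\zeta_j)/2\in[0,1]$. The regret is $R_T=\mathbb E\sum_{t\le T}c(a_t)$.

Let $\mathrm{kl}(u,v)$ be the KL divergence between $\pm1$ variables with means $u$ and $v$, and let $d(u)=\mathrm{kl}(u,0)$. We use the standard bounds

$$
u^2/2\le d(u)\le\log2,\qquad \mathrm{kl}(u,v)\le\frac{(u-v)^2}{1-v^2}.\tag{2}
$$

For a set $W$ of pairs, the least regret per unit of evidence is

$$
\kappa(W)=\min\{c(a)/d(\mu(a)):a\in W,\ \mu(a)>0\},\qquad\min\emptyset=\infty .
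$$

### 2.2 Effective Margins

**Definition 2.2.** A *gauge* is a nondecreasing function $\varphi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,1)$ and has $\varphi(1)=1$. Its *mass* is $A_\varphi=\sum_{k\ge0}4^{-k}\varphi(2^k)$. The *effective margin* of a distribution $\nu$ on pairs is

$$
\Gamma(\nu)=\sup\left\{\gamma>0:\ \mathbb E_{a\sim\nu}\,\varphi\!\left(\frac{\mu(a)}\gamma\right)\ge\frac1L\right\},\qquad\sup\emptyset=0 .
$$

The defining inequality holds for every $\gamma\in(0,\Gamma(\nu))$. If $\Gamma(\nu)>0$, it is at most the largest margin in the support of $\nu$.

For $\varphi(v)=\mathbb I(v\ge1)$, the effective margin is the margin reached by the top $1/\log T$ fraction of pairs. Larger gauges also give credit to rarer pairs. Our default is $\varphi_0(v)=v^2/\log^2(ev)$ for $v\ge1$, which has $A_{\varphi_0}<3$. We write $\Gamma^\circ$ for the effective margin under the gauge $v^2\,\mathbb I(v\ge1)$, whose mass is infinite.

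**Lemma 2.3.** *For the gauge $\varphi_0$ and any $\nu$:*

1. *If $\nu(\mu\ge\theta)\ge q$ with $\theta,q>0$, then $L/\Gamma(\nu)^2\le\theta^{-2}\max\{L,\ 4q^{-1}\log^2(e/q)\}$.*
2. *$\Gamma(\nu)\ge\frac25\,\mathbb E_\nu\mu$.*
3. *If $\Gamma^\circ(\nu)>0$, then $\Gamma(\nu)\ge\Gamma^\circ(\nu)/\big(2\log(e/\Gamma^\circ(\nu))\big)$.*

The proof is in Appendix B.1.

## 3 Proposed Method

### 3.1 Consultation Module

Under tight clustering, no member of the optimal subset loses to an outsider. A single pair in $\mathcal P_j$ with positive margin thus rules out subset $j$. Two subroutines search for such pairs.

**Probe$(\nu,\gamma,m)$.** Make $n=10m/\gamma^2$ comparisons as follows. Draw a pair from $\nu$, give it score $0$, and compare it repeatedly, adding $Z-\gamma/2$ to its score after each outcome $Z$. Once the score is at most $-1/\gamma$, make a new independent draw with score $0$. The probe *succeeds* if the sum of all $n$ outcomes is at least $\gamma n/4$.

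**Challenge$(\nu,r)$.** For $k=0,\dots,r$, run Probe$\big(\nu,\,2^{k-r},\,\lceil8L\varphi(2^{k+1})\rceil\big)$. The challenge *succeeds* if any of these probes does.

`C-WE` starts with all subsets active and performs the following three steps until the budget runs out. Every test and probe uses fresh comparisons. As soon as only one subset is active, the algorithm moves to Step 3.

**Step 1: Try the cheapest witnesses.** This step is skipped unless $L\ge N^4$. Let $\eta=L^{-1/8}$.

- **Step 1.1: Estimate.** Compare every two distinct solutions $\lceil\sqrt L\rceil$ times, obtaining empirical margins $\hat\mu$. Let $\hat\zeta_i$ be the fraction of $j\ne i$ for which the average of $\hat\mu$ over block $(i,j)$ exceeds $\eta$. On block $(i,j)$, set $\hat c=1-(\hat\zeta_i+\hat\zeta_j)/2$.
- **Step 1.2: Verify.** Call $a$ a *witness* if $\hat\mu(a)\ge4\eta$. For a witness, set $h(a)=\hat\mu(a)-2\eta$ and $n(a)=\lceil L/d(h(a))\rceil$, and call $\hat c(a)n(a)$ its *price*. A *test* of $a$ compares it $n(a)$ times and passes if the mean outcome is at least $h(a)$. For each $j$ such that $\mathcal P_j$ contains a witness, test one of least price and remove $j$ if the test passes.

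**Step 2: Eliminate in stages.** For $r=0,1,2,\dots$, do the following.

- **Step 2.1: Challenges from the population.** For each active $j$, run Challenge$(\nu_j,r)$ and remove $j$ on success.
- **Step 2.2: Challenges on credit.** For $i=1,\dots,K$, if $i$ is still active, give it a turn with credit $2$. While its credit is positive, draw $j$ uniformly from the other active subsets and run Challenge$(\nu_{i,j},r)$. On success, remove $j$ and add $1$ to the credit. On failure, subtract $1$.

**Step 3: Exploit.** Spend the remaining rounds inside the surviving subset.

**Remark 1.** *A probe pools the outcomes of all pairs it visits and never certifies an individual pair. Its error bound therefore needs no union bound over solutions.*

**Remark 2.** *Each unit of earned credit corresponds to a removal, so the number of challenges in a stage is linear in the number of active subsets. The optimal subset can still remove almost all its opponents in one turn. This avoids a $K^2$ term even when all suboptimal subsets are tied.*

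**Theoretical Analysis.** We need one assumption. The optimal subset is labelled $1$ for the analysis only.

**Assumption 3.1 (Weakly tight clustering).** For every $j\ge2$, all margins in block $(1,j)$ are nonnegative and at least one is positive.

We read the tight clustering assumption of [1] as saying that every member of the optimal subset beats every outsider. Assumption 3.1 is weaker, and we drop the no-tie assumption of [1] altogether. It implies $\zeta_1=1$ and $\zeta_j\le1-1/(K-1)$ for $j\ge2$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $A_\varphi<\infty$. Let $\Gamma_j=\max\{\Gamma(\nu_{1,j}),\Gamma(\nu_j)\}$. There is an absolute constant $C_0$ such that, for every $T\ge3$, `C-WE` satisfies*

$$
R_T\le C_0A_\varphi\sum_{j=2}^K\frac{\log T}{\Gamma_j^2}.\tag{3}
$$

*Moreover, on every fixed instance,*

$$
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\kappa^\star:=\sum_{j=2}^K\kappa(\mathcal P_j).\tag{4}
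$$

The proof is in Appendices B.2 and B.3.

### 3.2 From the Optimal Subset to the Solution of Interest

**Assumption 3.3.** Some $x^\star\in\mathcal S^1$ has $\mu(x^\star,y)>0$ for every $y\ne x^\star$.

Define $c^s$, $R_T^s$, $\kappa^s(\cdot)$ and $\hat c^s$ like $c$, $R_T$, $\kappa(\cdot)$ and $\hat c$, but using the Copeland scores of the $N$ individual solutions. Only $(x^\star,x^\star)$ then has zero cost. For $y\in\mathcal S^j$, let $\mathcal N_y=(\mathcal S^j\setminus\{y\})\times\{y\}$. The solution-level variant of `C-WE` computes prices with $\hat c^s$ and makes two changes.

- In Step 1.2, a subset $j$ with a witness in $\mathcal P_j$ has a second option if every $y\in\mathcal S^j$ has a witness in $\mathcal N_y$. This option tests a cheapest witness in each $\mathcal N_y$ and removes $j$ if all these tests pass. The option with the lower total price is used.
- Before Step 3, it runs the original Steps 1.2 and 2 inside the surviving subset, treating each member as a singleton subset. The estimates and prices of Step 1.1 are reused, and Step 1.2 is again skipped if $L<N^4$.

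**Theorem 3.4.** *Under Assumptions 3.1 and 3.3, with $A_\varphi<\infty$, this variant satisfies*

$$
R_T^s\le C_0A_\varphi\Big(\sum_{j=2}^K\frac1{\Gamma_j^2}+\sum_{y\in\mathcal S^1\setminus\{x^\star\}}\frac1{\mu(x^\star,y)^2}\Big)\log T
$$

*for every $T\ge3$. On every fixed instance,*

$$
\limsup_{T\to\infty}\frac{R_T^s}{\log T}\le\kappa^{\star\star}:=\sum_{j=2}^K\min\Big\{\kappa^s(\mathcal P_j),\sum_{y\in\mathcal S^j}\kappa^s(\mathcal N_y)\Big\}+\sum_{y\in\mathcal S^1\setminus\{x^\star\}}\kappa^s(\mathcal N_y).
$$

The proof is in Appendix B.4.

**Remark 3.** *Both bounds have $K+|\mathcal S^1|-2$ terms in place of $N-1$. With $\sqrt N$ subsets of equal size, the exact solution of interest costs $\mathcal O(\sqrt N\log T)$ for fixed margins.*

### 3.3 Optimality

We answer three questions about these bounds.

**Can the leading constants be reduced?** Fix the partition. An algorithm, which may depend on $T$, is *consistent* if its regret is $o(T^b)$ for every $b>0$ on every instance satisfying the relevant assumptions, whichever subset or solution is optimal.

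**Theorem 3.5.** *Under Assumption 3.1, every algorithm consistent for $R_T$ has $\liminf_T R_T/\log T\ge\kappa^\star$. Under Assumptions 3.1 and 3.3, every algorithm consistent for $R_T^s$ has $\liminf_T R_T^s/\log T\ge\kappa^{\star\star}$.*

The proof is in Appendix B.5.

**Is the effective margin the right quantity for finite $T$?** A *profile* is a finitely supported distribution $\rho\ne\delta_0$ on $[0,1/2]$ with rational weights. An effective margin depends only on the law of the margin, so $\Gamma(\rho)$ and $\Gamma^\circ(\rho)$ are well defined.

Let $\mathcal I_n(\rho_2,\dots,\rho_K)$ be the set of instances in which:

- every subset has size $n$;
- the margins of block $(1,j)$ have empirical distribution $\rho_j$;
- all margins within a subset, or between two suboptimal subsets, are zero.

We always take $n\ge2T$ to be a common multiple of the denominators of the weights.

**Theorem 3.6.** *Let $\Gamma_j^\circ=\Gamma^\circ(\rho_j)$, and suppose $L/(\Gamma_j^\circ)^2\le T$ for all $j\ge2$. For every algorithm, at least one of the following holds.*

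1. *On some instance in $\mathcal I_n(\rho_2,\dots,\rho_K)$, we have $R_T\ge\frac1{1536}\sum_{j\ge2}\log T/(\Gamma_j^\circ)^2$.*
2. *For some $j\ge2$, we have $R_T\ge T^{7/8}/(8K)$ on an instance where every member of $\mathcal S^j$ beats every outsider with margin $\Gamma^\circ_j$.*

**Remark 4.** *`C-WE` has regret $\mathcal O(K\log T/(\Gamma_j^\circ)^2)$ on the instances in the second alternative, so that alternative is a polynomial failure for large $T$. By Lemma 2.3(3), the first alternative matches (3) term by term, up to a factor $\mathcal O(\log^2(e/\Gamma_j^\circ))$.*

**Can this last factor be removed?** Removing it would amount to proving (3), with a finite constant, for a gauge of infinite mass. This is impossible.

**Theorem 3.7.** *Let $\varphi$ be any gauge, let $K\ge2$, and let $0<C<2^{-15}A_\varphi$. For every sufficiently large $T$ there is an $n$ such that no algorithm has $R_T\le C\sum_{j\text{ suboptimal}}\Gamma_j^{-2}\log T$ on all weakly tight instances with $K$ subsets of size $n$.*

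Hence a bound of the form (3) is attainable if and only if $A_\varphi<\infty$, and its best constant is of order $A_\varphi$. Theorems 3.6 and 3.7 are proved in Appendix B.6.

## 4 Comparison with State-of-the-art Bounds

Throughout this section the gauge is $\varphi_0$.

**The bound (1).** Let $u_j=2\underline p_{1,j}-1>0$, which is the margin of some pair in block $(1,j)$. By (2), the term $(j,1)$ of (1) contributes at least $1/d(u_j)+8/u_j^2\ge5/d(u_j)$ to the coefficient of $\log T$. Pairs in block $(1,j)$ cost at most $1/2$, so $\kappa(\mathcal P_j)\le1/(2d(u_j))$. Thus $\kappa^\star$ is at most one tenth of the coefficient in (1), even after all terms between suboptimal subsets are deleted from (1).

**Algorithms that treat subsets as arms.** Suppose an algorithm draws uniform representatives and records only which subset won. It then faces the $K$-armed problem with margins $\bar\mu_{i,j}$. If it is consistent, Theorem 3.5 for singleton subsets bounds its coefficient of $\log T$ from below by

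$$
\bar\kappa=\sum_{j\ge2}\ \min_{i:\bar\mu_{i,j}>0}\frac{1-(\zeta_i+\zeta_j)/2}{d(\bar\mu_{i,j})}.
$$

This is the lower bound of [4] with Copeland costs. We always have $\kappa^\star\le\bar\kappa$, and the inequality is strict as soon as one minimizing block has non-constant margins. In finite time, Lemma 2.3(2) shows that (3) is never worse than $\mathcal O(\sum_j\bar\mu_{1,j}^{-2}\log T)$.

The improvement is unbounded. Let a fraction $q$ of each block $(1,j)$ have margin $1/2$, and let all other pairs be tied.

| Method | Regret on this instance |
|---|---|
| Bound (1), with the ties slightly perturbed | diverges as the perturbation vanishes |
| Any consistent algorithm that treats subsets as arms | at least $(2-o(1))(K-1)q^{-2}\log T$ |
| `C-WE`, for all $T$ and $N$ | $\mathcal O\big(K\log T+Kq^{-1}\log^2(e/q)\big)$ |
| `C-WE`, as $T\to\infty$ | $(1+o(1))\dfrac{K-1}{2d(1/2)}\log T$ |

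**Ordinary dueling bandits.** Take singleton subsets, and let $\mu_{j,(s)}$ be the $s$-th largest margin of another arm over arm $j$. Theorem 3.2 and Lemma 2.3(1) give

$$
R_T=\mathcal O\Bigg(\sum_{j\ge2}\min\Bigg\{\frac{\log T}{\mu(1,j)^2},\ \min_{s:\,\mu_{j,(s)}>0}\frac{\log T+\frac Ks\log^2\frac{eK}s}{\mu_{j,(s)}^2}\Bigg\}\Bigg).
$$

Saad, Thuot and Verzelen [7] found this trade-off between search and certification for the high-probability sample complexity of identification. Their bound is the smaller of two totals and hides logarithmic factors. Ours concerns expected regret, takes the minimum separately for each arm, and has no extra factor on $\log T$.

## 5 Limitations

- The guarantees are for a new algorithm that takes $T$ as input. They do not sharpen the analysis of double Thompson sampling itself, and they still require Assumption 3.1.
- We have not optimized constants or run experiments. The proof gives $C_0=10^6$, and Step 1 is used only for enormous budgets, so (4) is purely asymptotic.
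- The finite-time lower bounds are worst-case over the arrangement of margins in large subsets, with the suboptimal subsets tied. They do not assert finite-time optimality on each individual matrix.

## 6 Conclusion

Under tight clustering, the optimal logarithmic regret is determined by the cheapest losing pair of each suboptimal subset. `C-WE` attains it, together with a finite-time bound that is linear in the number of subsets and independent of the population size. The same approach gives the optimal regret for the exact solution of interest. Anytime versions and approximately tight clusterings are natural next questions.

## References

[1] T. Huang, S. Wang, K. Li. Direct preference-based evolutionary multi-objective optimization with dueling bandits. arXiv:2311.14003.

[2] Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The $K$-armed dueling bandits problem. *JCSS*, 2012.

[3] H. Wu, X. Liu. Double Thompson sampling for dueling bandits. *NeurIPS*, 2016.

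[4] J. Komiyama, J. Honda, H. Kashima, H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.

[5] J. Komiyama, J. Honda, H. Nakagawa. Copeland dueling bandit problem: regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016.

[6] A. Saha, P. Gaillard. Versatile dueling bandits. *ICML*, 2022.

[7] E. M. Saad, V. Thuot, N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.

[8] M. Zoghi, Z. Karnin, S. Whiteson, M. de Rijke. Copeland dueling bandits. *NeurIPS*, 2015.

[9] P. Wang, Y.-X. Ding. Tree-guided identify-then-exploit. arXiv:2606.01799.

[10] A. Maiti, R. Boczar, K. Jamieson, L. Ratliff. Near-optimal pure exploration in matrix games. *AISTATS*, 2024.

[11] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[12] B. Chen, P. Frazier. Dueling bandits with weak regret. *ICML*, 2017.

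[13] S. Pandey, D. Chakrabarti, D. Agarwal. Multi-armed bandit problems with dependent arms. *ICML*, 2007.

[14] M. Jedor, V. Perchet, J. Louëdec. Categorized bandits. *NeurIPS*, 2019.

[15] E. Carlsson, D. Dubhashi, F. Johansson. Thompson sampling for bandits with clustered arms. *IJCAI*, 2021.

[16] K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

[17] M. Malloy, G. Tang, R. Nowak. Quickest search for a rare distribution. *CISS*, 2012.

[18] K. Jamieson, D. Haas, B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

[19] J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

[20] Z. Li, W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.

[21] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

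[22] J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

[23] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[24] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A. Related Works

### A.1 Dueling bandits

The relevant results fall into three groups. None of them uses a partition of the arms.

- **Asymptotic regret.** Komiyama et al. determined the optimal coefficient of $\log T$ for Condorcet winners [4] and Copeland winners [5]. Theorem 3.5 adapts their change of measure, which goes back to [23]. Step 1 follows the pattern of [4, 11]: estimate the cheapest evidence, then verify it.
- **Finite-time regret.** The refined bound for double Thompson sampling [3] and the bounds in [8] contain terms superlinear in $K$. Saha and Gaillard [6] obtain a linear bound for gap-weighted regret. Wang and Ding [9] obtain a linear bound on the number of suboptimal rounds in terms of the smallest pairwise gap.
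- **Identification.** Maiti et al. [10] identify a Condorcet winner with about $\sum_j\mu(1,j)^{-2}\log(1/\delta)$ comparisons. Saad et al. [7] also exploit comparisons between suboptimal arms. Their work is the closest to ours, and like Step 2 it combines a search for strong opponents with comparisons among active arms.

Letting a winner keep playing, as in Step 2.2, is in the spirit of the winner-stays rule of [12].

### A.2 Clustered arms and the search for good arms

Clustered arms with numerical rewards are studied in [13, 14, 15]. In that setting, Jedor et al. [14] use dominance between categories to discard a whole category through one of its arms.

The discard rule in Probe is the one-sided sequential test used to search for a biased coin [16, 17, 18]. Those papers also identify the search cost $1/(q\theta^2)$ for coins of frequency $q$ and bias $\theta$. Finite-armed versions appear in [19, 20]. Sharing a budget among scales goes back at least to [21], and coin-by-coin information bounds for adaptive algorithms appear in [22].

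To our knowledge, [1] is the only earlier regret analysis of dueling bandits with tightly clustered arms.

## Appendix B. Derivation and Theoretical Analysis

We use the Hoeffding–Azuma, Chernoff, Ville, Doob and Pinsker inequalities and the chain rule for KL divergence. We also use the following two standard facts, valid for any laws $P,Q$ and any event $F$ (see [24]):

$$
P(F^c)+Q(F)\ge\tfrac12e^{-\mathrm{KL}(P\Vert Q)},\qquad
\mathrm{KL}(P\Vert Q)\ge P(F)\log\frac1{Q(F)}-\log2.\tag{5}
$$

### B.1 Properties of the effective margin

*Proof of Lemma 2.3.* If $1\le v\le w$ and $s=2\log(ew)$, then $\log(esv)\le s/2+\log s\le s$. Hence

$$
\varphi_0(sv)\ge v^2.\tag{6}
$$

(1) If $qL\ge1$, then $\Gamma(\nu)\ge\theta$. Otherwise apply (6) with $v=w=(qL)^{-1/2}$. This gives $q\varphi_0(sw)\ge1/L$, so $\Gamma(\nu)\ge\theta/(sw)$. Therefore $L/\Gamma(\nu)^2\le s^2/(q\theta^2)$, and $s\le2\log(e/q)$.

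(2) On $[1,\infty)$, the minimum of $v/\log^2(ev)$ is $e/4>2/3$. Thus $\varphi_0(v)\ge\frac23(v-1)$ for all real $v$. If $\gamma=\frac25\mathbb E_\nu\mu>0$, it follows that $\mathbb E_\nu\varphi_0(\mu/\gamma)\ge1\ge1/L$.

(3) Let $0<\gamma<\Gamma^\circ(\nu)$ and $w=1/\gamma$. By (6), $\varphi_0(s\mu/\gamma)\ge(\mu/\gamma)^2$ whenever $\mu\ge\gamma$. So $\Gamma(\nu)\ge\gamma/s$. Now let $\gamma\uparrow\Gamma^\circ(\nu)$. ∎

### B.2 Analysis of the elimination stages

**Lemma B.1.** *Let $\gamma\le1$. If $\mu\le0$ on the support of $\nu$, then Probe$(\nu,\gamma,m)$ succeeds with probability at most $e^{-5m/16}$. For any $\nu$, it fails with probability at most $e^{-mq/2}$, where $q=\nu(\mu\ge\gamma)$.*

*Proof.* In the first case every outcome has nonpositive conditional mean. Hoeffding–Azuma bounds the success probability by $\exp(-\gamma^2n/32)=e^{-5m/16}$.

For the second claim, imagine that the probe runs forever. If the drawn pair has $\mu\ge\gamma$, Hoeffding's lemma gives $\mathbb Ee^{-\gamma(Z-\gamma/2)}\le e^{-\gamma\mu+\gamma^2}\le1$. Thus $\exp(-\gamma\cdot\text{score})$ is a supermartingale. By Ville's inequality, the pair is discarded with probability at most $1/e<1/2$.

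Each draw is therefore the last one with conditional probability at least $q/2$. With probability at least $1-e^{-mq/2}$, at most $m$ draws are ever made.

No score falls below $-1/\gamma-1-\gamma/2\ge-5/(2\gamma)$. After $n$ comparisons, the scores of all draws sum to $\sum_{t\le n}Z_t-\gamma n/2$. With at most $m$ draws we get

$$
\sum_{t\le n}Z_t\ge\frac{\gamma n}2-\frac{5m}{2\gamma}=\frac{\gamma n}4 .\qquad∎
$$

**Lemma B.2.** *Challenge$(\nu,r)$ uses at most $360A_\varphi L4^r$ comparisons. If $2^{-r}<\Gamma(\nu)$, it fails with probability at most $1/50$.*

*Proof.* Since $\lceil8L\varphi(2^{k+1})\rceil\le9L\varphi(2^{k+1})$, the length is at most $\sum_k90L\varphi(2^{k+1})4^{r-k}\le360A_\varphi L4^r$.

If $\mu\ge2^{-r}$, then $2^k\le2^r\mu<2^{k+1}$ for some $0\le k\le r$. Hence, for every margin $\mu$,

$$
\varphi(2^r\mu)\le\sum_{k=0}^r\varphi(2^{k+1})\,\mathbb I(\mu\ge2^{k-r}).
$$

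The probes are independent. By Lemma B.1, they all fail with probability at most $\exp(-4L\,\mathbb E_\nu\varphi(2^r\mu))\le e^{-4}<1/50$. ∎

Write $H=\sum_{j\ge2}\Gamma_j^{-2}$, and note that $H\ge K-1$.

**Lemma B.3.** *Suppose Step 2 starts from any active set containing subset $1$. It removes subset $1$ within the budget with probability at most $T^{-3/2}$. The expected number of rounds it uses before ending or removing subset $1$ is at most $6.3\cdot10^5A_\varphi LH$.*

*Proof.* Every pair in $\mathcal P_1$ has $\mu\le0$. By Lemma B.1, each probe against subset $1$ succeeds with conditional probability at most $T^{-5/2}$. At most $T$ probes are started, which proves the first claim.

For the second claim we may assume $H<\infty$. Consider the process with unlimited budget in which every challenge against subset $1$ is declared a failure. It agrees with Step 2 until subset $1$ is removed or the budget expires, so it suffices to bound its expected length.

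Let $X_r$ be the number of suboptimal subsets active at the start of stage $r$, with $X_r=0$ after termination. Call $j\ge2$ *hard at stage $r$* if $\Gamma(\nu_{1,j})\le2^{-r}$. Let $Y_r$ be the number of hard subsets active at the start of stage $r$.

*Length of a stage.* Suppose $X_r\ge1$. Step 2.1 runs at most $X_r+1$ challenges. Step 2.2 has at most $X_r$ successes, and in each turn the failures exceed the successes by at most $2$. So the stage has at most

$$
(X_r+1)+X_r+\big(X_r+2(X_r+1)\big)\le8X_r
$$

challenges. By Lemma B.2, the expected total length is at most $2880A_\varphi LU$, where $U=\sum_r4^r\mathbb EX_r$.

*Progress in a stage.* Consider the turn of subset $1$. While more than $5Y_r$ opponents are active, the drawn opponent is hard with probability at most $1/5$. Each challenge then fails with conditional probability at most $1/5+1/50<1/4$. During this period $3^{-\text{credit}}$ is a supermartingale starting at $1/9$, so the credit reaches zero within the period with probability at most $1/9$. In every other case the stage ends with at most $5Y_r$ opponents. Hence

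$$
\mathbb EX_{r+1}\le5\,\mathbb EY_r+\tfrac19\,\mathbb EX_r.\tag{7}
$$

*Hard subsets.* Let $r_j$ be the least $r\ge0$ with $2^{-r}<\Gamma_j$. Since $\Gamma_j\le1$, we have $4^{r_j}\le4\Gamma_j^{-2}$. If $j$ is hard at a stage $r\ge r_j$, then $\Gamma_j=\Gamma(\nu_j)$. To be active at stage $r$, it must have survived Step 2.1 in stages $r_j,\dots,r-1$. By Lemma B.2 this has probability at most $50^{-(r-r_j)}$. Therefore

$$
\sum_r4^r\mathbb EY_r\le\sum_{j\ge2}4^{r_j}\Big(\frac13+\sum_{s\ge0}\Big(\frac4{50}\Big)^s\Big)\le6H .
$$

By (7), every partial sum $U'$ of $U$ satisfies $U'\le(K-1)+120H+\frac49U'$. Thus $U\le218H$, and $2880\cdot218<6.3\cdot10^5$. ∎

### B.3 Regret bound of `C-WE`

*Proof of Theorem 3.2.* We first analyze Step 1, so assume $L\ge N^4$. Step 1.1 takes at most $N^2\sqrt L\le L$ rounds. Let $E$ be the event that $|\hat\mu(a)-\mu(a)|\le\eta$ for all pairs of distinct solutions. Hoeffding's inequality gives

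$$
\mathbb P(E^c)\le N^2e^{-\sqrt L\,\eta^2/2}\le\sqrt L\,e^{-L^{1/4}/2}.
$$

We record four facts about tests.

**(a)** A test of a pair with $\mu(a)\le0$ passes with conditional probability at most $e^{-n(a)d(h(a))}\le1/T$, by the Chernoff bound.

**(b)** A witness has $h(a)\ge2\eta$, so $n(a)\le L^{5/4}$ by (2). If at most $2N$ tests are run, the expected number of rounds they take on $E^c$ is at most $2L^2e^{-L^{1/4}/2}$. This is at most $151L$, and it tends to zero as $T\to\infty$.

**(c)** On $E$, every witness has $\mu(a)\ge h(a)+\eta>0$. In particular, $\mathcal P_1$ contains none. Since $n(a)\ge L$, a test of a witness then fails with conditional probability at most $e^{-L\eta^2/2}=e^{-L^{3/4}/2}$.

**(d)** On $E$ we have $\hat\zeta_i\le\zeta_i$. As $\zeta_1=1$, this gives $c\le\hat c\le1$, so the regret of a test is at most its price. Suppose $\mathcal P_j$ contains a witness, and let $a'$ maximize $\hat\mu$ on $\mathcal P_j$. Then $\hat\mu(a')\ge4\eta$, and so

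$$
\Gamma_j\le\hat\mu(a')+\eta\le\tfrac52h(a').
$$

By (2), the least price in $\mathcal P_j$ is at most $n(a')\le14L/\Gamma_j^2$.

*Finite time.* By (b), (c) and (d), the expected regret of Step 1 is at most $152L+14LH\le166LH$. It is zero when Step 1 is skipped. By (a) and Lemma B.3, subset $1$ is removed with probability at most $2/T$, so the rounds after such a removal contribute at most $2$. Lemma B.3 bounds the remaining contribution of Step 2. Step 3 has no regret if subset $1$ survives. Since $A_\varphi\ge1$, adding these terms proves (3) with $C_0=10^6$.

*Asymptotics.* Fix the instance and let $T\to\infty$, so that $\eta\to0$. Step 1.1 and the tests on $E^c$ contribute $o(L)$.

For large $T$, every positive block average exceeds $2\eta$, and every positive margin is at least $5\eta$. On $E$ we then have $\hat c=c$, and the witnesses are exactly the pairs with positive margin. Each witness has $h(a)\ge\mu(a)-3\eta$, so

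$$
\hat c(a)n(a)\le\Big(\frac{c(a)}{d(\mu(a))}+o(1)\Big)L,\tag{8}
$$

with a deterministic $o(1)$. The tests on $E$ therefore contribute at most $(\kappa^\star+o(1))L$.

By (c), Step 1 removes exactly the suboptimal subsets with probability $1-o(1)$. So Step 2 is entered with probability $o(1)$. Once $L\ge N^2$, each $\Gamma_j$ is at least the largest margin in block $(1,j)$, and hence $H=\mathcal O(1)$. Applying Lemma B.3 conditionally on Step 1 shows that Step 2 contributes $o(L)$. A removal of subset $1$ again contributes at most $2$. This proves (4). ∎

### B.4 Solution-level regret

*Proof of Theorem 3.4.* The variant runs at most $2N$ tests. Since $x^\star$ has Copeland score $1$, facts (a)–(d) and inequality (8) hold with $c^s,\hat c^s$ in place of $c,\hat c$. Lemma B.3 counts rounds, so it also applies.

In the first phase, either option for removing subset $1$ includes a test of a pair with nonpositive margin. That pair lies in $\mathcal P_1$ or in $\mathcal N_{x^\star}$. So subset $1$ is still removed with probability at most $2/T$. On $E$, the option chosen for $j\ge2$ costs no more than the cheapest witness in $\mathcal P_j$, which (d) bounds by $14L/\Gamma_j^2$.

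Suppose subset $1$ survives. Its partition into singletons satisfies Assumption 3.1 with optimal subset $\{x^\star\}$, and the effective margin of $\{y\}$ is at least $\mu(x^\star,y)$. Thus (a), (c), (d) and Lemma B.3 apply to the second phase, with $\mathcal N_y$ in place of $\mathcal P_j$. Adding the two phases as in Appendix B.3 gives the finite-time bound.

For a fixed instance and large $T$, the witnesses on $E$ are exactly the pairs with positive margin. By (8), the option chosen for $j\ge2$ has total price at most

$$
\Big(\min\Big\{\kappa^s(\mathcal P_j),\sum_{y\in\mathcal S^j}\kappa^s(\mathcal N_y)\Big\}+o(1)\Big)L .
$$

The second-phase test for $y\in\mathcal S^1\setminus\{x^\star\}$ has price at most $(\kappa^s(\mathcal N_y)+o(1))L$. By (c), with probability $1-o(1)$ all these tests pass and neither phase enters Step 2. All other contributions are $o(L)$, as before. ∎

### B.5 Asymptotic lower bounds

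*Proof of Theorem 3.5.* We treat both regrets together. At the subset level, let $W=\mathcal P_j$ for some $j\ge2$. At the solution level, let $W=\mathcal P_j\cup\mathcal N_y$ for some $j\ge1$ and $y\in\mathcal S^j\setminus\{x^\star\}$. Every pair in $W$ has positive cost.

For $\beta\in(0,1)$, form an alternative instance by changing each nonnegative margin in $W$ to $-\beta$, and the reverse margins accordingly. The alternative satisfies the assumptions, with optimal subset $j$ and, at the solution level, best solution $y$. The two instances have disjoint sets of zero-cost pairs, and all positive costs are at least $1/(2N)$.

Let $P$ and $Q$ be the laws of the interaction under the original and the alternative. Let $F$ be the event that at least $T/2$ rounds use pairs of zero original cost. Consistency and Markov's inequality give $P(F^c)+Q(F)=o(T^{b-1})$ for every $b>0$. Let $n_a$ count the comparisons of $a$ in either order. By (5) and the chain rule,

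$$
\sum_{a\in W,\ \mu(a)\ge0}\mathbb E[n_a]\,\mathrm{kl}(\mu(a),-\beta)\ge(1-o(1))L .
$$

We may assume that the limit inferior in the theorem is finite. Choose a sequence of budgets attaining it along which $\mathbb E[n_a]/L$ has a finite limit $z_a$ for every pair of positive cost. Pass to the limit along this sequence, and then let $\beta\to0$. This gives

$$
I(W):=\sum_{a\in W,\ \mu(a)>0}z_a\,d(\mu(a))\ge1.
$$

An unordered pair has at most one orientation with positive margin, and the sets $\mathcal P_j$ and $\mathcal N_y$ are pairwise disjoint. So no comparison is counted twice below.

At the subset level, the limit is at least $\sum_{j\ge2}\kappa(\mathcal P_j)I(\mathcal P_j)\ge\kappa^\star$.

At the solution level, with the convention $\infty\cdot0=0$, the limit is at least

$$
\sum_{j\ge1}\Big(\kappa^s(\mathcal P_j)I(\mathcal P_j)+\sum_{y\in\mathcal S^j\setminus\{x^\star\}}\kappa^s(\mathcal N_y)I(\mathcal N_y)\Big),
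$$

where $I(\mathcal N_y)\ge1-I(\mathcal P_j)$. For $j=1$ we have $I(\mathcal P_1)=0$, which yields the last sum in $\kappa^{\star\star}$. For $j\ge2$, the bracket is at least $\kappa^s(\mathcal P_j)$ if $I(\mathcal P_j)\ge1$. Otherwise it is at least a convex combination of $\kappa^s(\mathcal P_j)$ and $\sum_y\kappa^s(\mathcal N_y)$. In both cases it is at least their minimum. ∎

### B.6 Finite-time lower bounds

Let $T_j$ be the number of rounds that involve a member of $\mathcal S^j$. On $\mathcal I_n$ we have $\zeta_1=1$ and $\zeta_j=0$ for $j\ge2$, so

$$
R_T\ge\tfrac12\sum_{j\ge2}\mathbb E\,T_j.\tag{9}
$$

Arrange the margins of each block $(1,j)$ uniformly at random, independently across blocks. Write $\bar P$ and $\bar{\mathbb E}$ for the resulting law and expectation. For a fixed $j$ and $M>0$, let $F=\{T_j\le M\}$. Both proofs use three observations.

**(i) Independent entries.** The algorithm visits at most $T$ entries of block $(1,j)$. In order of first visit, their margins are draws without replacement from $n^2$ values. Making the entries i.i.d. with law $\rho_j$ therefore changes the probability of $F$ by at most $T^2/(2n^2)\le1/8$.

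**(ii) Stopping.** Stop the interaction when the algorithm selects a pair that would make $T_j$ exceed $M$, before the outcome is seen. The stopped record determines $F$ and contains at most $M$ outcomes involving $\mathcal S^j$. All divergences and counts $n_a$ below refer to this record. We include in it the algorithm's random seed and the blocks not involving $j$, which have the same law in all models compared.

**(iii) An alternative.** Let $Q_\beta$ be the law obtained by setting all margins in $\mathcal P_j$ to $-\beta<0$. Subset $j$ is then optimal, and each round without it costs at least $1/K$. The average regret under $Q_\beta$ is thus at least $(T-M)Q_\beta(F)/K$.

*Proof of Theorem 3.6.* Fix $j\ge2$. Set $\beta=\Gamma_j^\circ\in(0,1/2]$, $\gamma=2\beta$ and $M=L/(48\gamma^2)\le T/2$. We show that $\bar{\mathbb E}T_j\le M/4$ implies the second alternative. If this inequality fails for every $j$, then (9) gives the first alternative.

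So suppose $\bar{\mathbb E}T_j\le M/4$. Let $P$ be the model in which block $(1,j)$ has i.i.d. entries. Markov's inequality and (i) give $P(F)\ge5/8$. Since $\gamma>\Gamma_j^\circ$,

$$
\int_{u\ge\gamma}u^2\,d\rho_j(u)<\frac{\gamma^2}L,\qquad q:=\rho_j([\gamma,\infty))<\frac1L<1 .
$$

Let $P'$ be the model whose entries $\xi_a$ in this block are i.i.d. from $\rho_j$ conditioned on $[0,\gamma)$. If $q=0$, then $P'=P$. Otherwise, $P$ arises from $P'$ by replacing each entry, independently with probability $q$, by a draw $\chi$ from $\rho_j$ conditioned on $[\gamma,\infty)$.

Condition on $\xi$. Let $\Lambda_a(\chi)$ be the likelihood ratio of margin $\chi$ to margin $\xi_a$ on the observed outcomes of $a$. Then

$$
\frac{dP}{dP'}=\prod_a\big(1-q+q\,\mathbb E_\chi\Lambda_a(\chi)\big).
$$

By Jensen's inequality, the negative logarithm of the $a$-th factor is at most $-q\,\mathbb E_\chi\log\Lambda_a(\chi)$. Under $P'$, this has conditional mean $q\,\mathbb E'[n_a\mid\xi]\,\mathbb E_\chi\mathrm{kl}(\xi_a,\chi)$. Since $0\le\xi_a<\chi\le1/2$, (2) gives $\mathrm{kl}(\xi_a,\chi)\le\frac43\chi^2$. Averaging over $\xi$ and using convexity of KL,

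$$
\mathrm{KL}(P'\Vert P)\le\frac43M\int_{u\ge\gamma}u^2\,d\rho_j(u)\le\frac1{36}.
$$

Pinsker's inequality now gives $P'(F)\ge5/8-1/\sqrt{72}\ge1/2$.

Under $P'$, all margins in $\mathcal P_j$ lie in $[0,\gamma)$. By (2) and the chain rule, again conditionally on $\xi$,

$$
\mathrm{KL}(P'\Vert Q_\beta)\le\tfrac43(\gamma+\beta)^2M=L/16 .
$$

By (5), $Q_\beta(F)\ge T^{-1/8}/4$. Observation (iii) then gives regret at least $T^{7/8}/(8K)$ on some instance in the support of $Q_\beta$. ∎

*Proof of Theorem 3.7.* Put $w_k=4^{-k}\varphi(2^k)$, and choose $k_0$ such that $w:=\sum_{k=0}^{k_0}w_k>2^{15}C$. For $0\le k\le k_0$, define

$$
\gamma=2^{-k_0-1},\quad\theta_k=2^k\gamma,\quad q_k=\frac1{\lfloor L\varphi(2^k)\rfloor},\quad\rho^{(k)}=(1-q_k)\delta_0+q_k\delta_{\theta_k}.
$$

Then $\Gamma(\rho^{(k)})\ge\gamma$, and $q_k\le2/(L\varphi(2^k))\le1/2$ for large $T$. Take $n\ge2T$ divisible by every $1/q_k$, and suppose some algorithm satisfies the stated bound. Put $B=CL/\gamma^2$ and $M=16B$. All limits below are as $T\to\infty$ and are uniform over such algorithms.

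*Many scales must be detectable.* Draw $k_2,\dots,k_K$ independently with $\mathbb P(k_j=k)=w_k/w$. Give block $(1,j)$ the profile $\rho^{(k_j)}$, randomly arranged. The regret is at most $(K-1)B$, so by (9) some $j$ has $\bar{\mathbb E}T_j\le2B$. Fix this $j$, and let

$$
G=\{k:\bar{\mathbb E}[T_j\mid k_j=k]\le4B\}.
$$

Markov's inequality gives $\sum_{k\in G}w_k\ge w/2$.

Let $P_k$ be the model in which block $(1,j)$ is i.i.d. from $\rho^{(k)}$, and let $P_\varnothing$ be the model in which that block is zero. In both, the other blocks remain random as above. For $k\in G$, Markov's inequality and (i) give $P_k(F)\ge5/8$.

Take $\beta=1/L$. Under $Q_\beta$ every suboptimal subset has effective margin at least $\beta$, so the regret is at most $CKL^3$. By (iii), $Q_\beta(F)\to0$. Also $\mathrm{KL}(P_\varnothing\Vert Q_\beta)\le\frac43\beta^2M\to0$. Hence $P_\varnothing(F)\le1/8$ for large $T$, and Pinsker's inequality gives

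$$
\mathrm{KL}(P_\varnothing\Vert P_k)\ge\tfrac12\qquad(k\in G).\tag{10}
$$

*Detection needs many large excursions.* All remaining expectations are under $P_\varnothing$. For $a$ in block $(1,j)$, let $D_a$ be the largest absolute value of the partial sums of its outcomes. Let $J_k=\sum_aP_\varnothing\big(D_a\ge1/(2\theta_k)\big)$.

Fix $k\in G$, and let $\Lambda_a=\prod(1+\theta_kZ)$, where the product is over the outcomes of $a$, oriented from subset $1$ to subset $j$. This is the final value of a mean-one martingale. With $f(z)=z-\log(1+z)$, we therefore have

$$
\mathrm{KL}(P_\varnothing\Vert P_k)=\sum_a\mathbb E\big[-\log(1-q_k+q_k\Lambda_a)\big]=\sum_a\mathbb E f\big(q_k(\Lambda_a-1)\big).
$$

For $z\ge-1/2$ we have $f(z)\le\min\{z^2,|z|\}$. Split each expectation according to whether the martingale ever reaches $2$.

- If it does not, $\Lambda_a$ equals the final value of the martingale stopped on reaching $2$. That stopped martingale has variance at most $4\theta_k^2\,\mathbb En_a$. This case contributes at most $4q_k^2\theta_k^2\,\mathbb En_a$.
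- If it does, its value at that time is at most $3$. Using $f\le q_k(\Lambda_a+1)$ and optional stopping, this case contributes at most $4q_k$ times its probability. Since $1+\theta_kZ\le e^{\theta_kZ}$, reaching $2$ forces $D_a\ge1/(2\theta_k)$.

Thus $\mathrm{KL}(P_\varnothing\Vert P_k)\le4q_k^2\theta_k^2M+4q_kJ_k$. The first term is at most $4M/L^2$, which tends to zero. By (10), for large $T$ we get $J_k\ge1/(16q_k)\ge L\varphi(2^k)/32$. Summing over $G$,

$$
\sum_{k\in G}\theta_k^{-2}J_k\ge\frac{Lw}{64\gamma^2}.\tag{11}
$$

*All scales share one budget.* Summing a geometric series gives

$$
\sum_k\theta_k^{-2}\,\mathbb I(\theta_k^{-1}\le2D_a)\le\tfrac{16}3D_a^2 .
$$

Doob's inequality gives $\mathbb ED_a^2\le4\,\mathbb En_a$, and $\sum_an_a\le M$. So the left side of (11) is at most $\frac{64}3M=\frac{1024}3CL/\gamma^2$. It follows that $w\le2^{16}C/3<2^{15}C$, which contradicts the choice of $k_0$. ∎
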